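# Adaptive Gap Increasing Makes Normalized Advantage Functions Exact: Global Convergence in Nonconcave Continuous Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Advantage learning (AL) is carried to continuous control by normalized advantage functions (NAFs), which are quadratic in the action. This restriction is usually regarded as a ceiling on performance. We prove that adaptive gap increasing removes it. The gate on the advantage term is chosen, for each sample, to minimize the regression loss. Suppose that the optimal value and policy are linear in given state features and that the true action gap lies between two quadratics with ratio $\kappa$. The Q-function may be multimodal or discontinuous in the action, and the critic need not be able to approximate it. Under state and action coverage, a stochastic gradient method with constant step sizes then converges almost surely to the optimal policy from every initialization. In contrast, every gate computed from past Q-estimates alone incurs a permanent loss on a strongly concave example. With $d$-dimensional actions and uniform exploration, representing the solution requires a gap amplification of $\kappa$, while the threshold for global convergence of the method has order $\kappa^{2+2/d}$. Its error after $n$ samples is $O(n^{-2/(d+4)})$, and this exponent is optimal.**

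***Index Terms*—Action gap increasing, advantage learning (AL), continuous control, global convergence, normalized advantage function (NAF).**

## I. Introduction

Value-based reinforcement learning (RL) estimates a Q-function, but it uses only the maximum and the maximizer of that function. Gap-increasing operators [2], [3] exploit this freedom by lowering the values of nongreedy actions. Zhang et al. [1], [4] made the reduction adaptive: their ORAL operators multiply the advantage term by a gate that varies across state–action pairs.

In [1], these gates are also combined with NAFs [5] to handle continuous actions. The resulting agents trail the best actor-critic baseline, which the authors attribute to the limited expressive power of a quadratic critic. They ask for a more expressive extension and, separately, for a gate that is learned instead of handcrafted.

This article shows that the second request answers the first. A constant gate only rescales the action gap. An adaptive gate can change its shape, and can make it exactly quadratic. The difficulty is to find this gate without knowing the solution, in a landscape that may have many local maxima. Our contributions are as follows.

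First, we show that the existing gates cannot do this. Under least-squares training on a fixed action distribution, any gate computed from past Q-estimates sees only the quadratic projection of the reward (Lemma 1).

Second, we give a closed-form gate that reads the temporal-difference (TD) error, and we prove global convergence with linear function approximation across states (Theorem 1). The result assumes neither concavity, nor realizability of any true Q-function, nor Bellman completeness. Each step uses one state–action pair and involves no search over actions.

Finally, we determine the order of gap increasing that the method needs (Theorem 2), and we show that its error exponent cannot be improved (Theorem 3).

Section II reviews related work and Section III fixes notation. Section IV presents the method, Section V states the guarantees, and Section VI concludes. The longer proofs are in the Appendixes.

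## II. Related Work

The theory of gap increasing has mainly treated exact iterations [2], [6] and the propagation of given approximation errors [7], [8]. Bounded advantage terms have also been used in actor-critic methods [9]. These analyses do not ask whether the operator can remove the approximation error itself. Our closest precursor is the *lazy operator* of Bellemare et al. [2], which leaves a Q-value unchanged when its TD error lies in an admissible interval. Our gate is a continuous version of it. For NAFs, Plaksin and Martyanov [10] established approximation results for a special class of optimal control problems.

Global guarantees in continuous control have followed three main routes. Fitted Q-iteration needs a class that approximates Bellman backups, together with a maximization over actions [11], [12]. Policy gradient methods need linear-quadratic structure [13], a benign policy-improvement landscape [14], or small critic errors along the iterates [15]. Linear programming methods can work with a realizable value function, but they either leave the action maximization to decision time [16] or assume a realizable density ratio [17].

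We borrow several ideas. Differentiating through the next-state value is Baird's residual gradient [3], and our update for positive errors is a penalty step for constraints like those in [16]. Moving the actor toward actions with positive TD error is the principle of CACLA [18], [19]. Losses that vanish on an interval are used in passive-aggressive learning [20]. Two-sided growth conditions appear in continuum-armed bandits [21], and misspecification proportional to the gap appears in linear bandits [22]. Squared distance to the solution serves as a potential for nonconvex problems in [23], [24].

To our knowledge, no earlier result shows that a gap-increasing method converges to the optimal policy in nonconcave continuous control with a quadratic critic.

## III. Background

### A. Definition

Consider a Markov decision process (MDP) with state space $\mathcal S$, action space $\mathbb R^d$, transition kernel $P$, reward $r$, and discount $\gamma\in[0,1)$. All functions are measurable, and $V^*$ is bounded. We write $H=1/(1-\gamma)$, $Pf(s,a)=\mathbb E[f(s')\mid s,a]$, and $f_\pm=\max\{\pm f,0\}$. The Euclidean ball is $\mathbb B(x,\rho)$, and matrices carry the Frobenius norm.

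*1) Gated AL Operator:* For a Q-function, let $V(s)=\sup_aQ(s,a)$, let $G=V-Q$ be its action gap, and let $\mathcal TQ=r+\gamma PV$. The true gap is $G^*=V^*-Q^*$. A gate is a function $g(s,a)\in[0,\alpha]$ with $\alpha<1$, and it defines

$$\mathcal T_gQ=\mathcal TQ-gG. \tag{1}$$

AL uses $g\equiv\alpha$. ORAL computes $g$ from $Q(s,a)$ and $V(s)$.

*2) NAF:* A NAF has the form $Q(s,a)=V(s)-(a-\mu(s))^\top\Sigma(s)(a-\mu(s))$ with $\Sigma(s)\succ0$. Its greedy policy is $\mu$.

### B. Properties

The following description of fixed points is implicit in [1], [2].

*Property 1:* A Q-function with bounded $V$ is a fixed point of (1) for some gate if and only if

$$V=V^*\quad\text{and}\quad G^*\le G\le G^*/(1-\alpha).$$

*Proof:* A suitable gate exists exactly when $V-G\le\mathcal TQ\le V-(1-\alpha)G$. Taking suprema over $a$ shows that $V$ solves the Bellman equation, so $V=V^*$ and $\mathcal TQ=V^*-G^*$. Substitution gives the inequalities. The converse follows by the same substitution. ∎

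## IV. Methods

### A. Motivation

*1) Representation:* With a constant gate, a NAF can be a fixed point only if $G^*$ is exactly quadratic. With a free gate, Property 1 only requires $G^*$ to lie between two quadratics whose ratio is $1/(1-\alpha)$. We call $1/(1-\alpha)$ the *gap amplification*.

*2) Toy Example Illustration:* Call a scheme *blind* if its $k$th iteration minimizes, or takes gradient steps on, the population loss

$$\mathbb E\big[(Q(s,a)-r(s,a)-y_k(s,a))^2\big]$$

over NAFs, where the square-integrable function $y_k$ is determined by the earlier iterates and the dynamics. This covers NAF, NAF+AL, and both NAF+ORAL objectives of [1].

*Lemma 1:* There are two one-state MDPs with $d=1$ and strongly concave $C^1$ rewards that have the following property. If actions are sampled uniformly from $[-3,3]$, then for every blind scheme and every iteration, the loss of the greedy policy, averaged over the two MDPs, is at least $H$.

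*Proof:* Let $r_1(a)=-(a-1)^2$ for $a\le1$ and $r_1(a)=-\frac{32}{5}(a-1)^2$ for $a>1$. Let $r_2(a)=r_1(-a)$. Then

$$\int_{-3}^3a\,r_1(a)\,da=\frac{128}{3}-\frac{32}{5}\cdot\frac{20}{3}=0.$$

The odd function $r_1-r_2$ is therefore orthogonal to $1$, $a$, and $a^2$. For equal $y_k$, the two losses differ by a constant, so by induction the two runs have the same iterates. Both optimal values are zero, whereas $r_1(a)+r_2(a)\le-(a-1)^2-(a+1)^2\le-2$ for every $a$. ∎

### B. Residual Gate

Let $\phi:\mathcal S\to\mathbb R^p$ satisfy $|\phi|\le1$. We use NAFs with a fixed curvature $L$:

$$Q(s,a)=V(s)-L|a-\mu(s)|^2,\qquad V=\theta^\top\phi,\quad\mu=W\phi.$$

At a sampled pair $(s,a)$, let $\delta=\mathcal TQ-Q$. The *residual gate* minimizes the squared error $(\delta-gG)^2$ over $g\in[0,\alpha]$. Thus, $g$ is $\delta/G$ clipped to $[0,\alpha]$, and the remaining error is

$$w=\delta-gG=w^+-w^-,\qquad w^+=(\delta-\alpha G)_+,\quad w^-=\delta_-. \tag{2}$$

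The parameters are updated by

$$\begin{aligned}
\theta&\leftarrow\operatorname{Proj}\big[\theta+\eta\,\big(w\,\phi(s)-\gamma w^+P\phi(s,a)\big)\big],\\
W&\leftarrow\operatorname{Proj}\big[W+\eta'\,w\,(a-\mu(s))\,\phi(s)^\top\big].
\end{aligned} \tag{3}$$

The projections are onto the balls $|\theta|\le B_V$ and $\|W\|\le B_\mu$.

This is the usual semigradient step toward the target $\mathcal T_gQ$, with a residual-gradient term added for positive errors. That term vanishes when $\gamma=0$, so the contrast with Lemma 1 is due to the gate. For deterministic dynamics, $P\phi(s,a)=\phi(s')$, and (3) needs one observed transition and $O(pd)$ operations. For stochastic dynamics, it uses the expected next feature (see also Remark 3).

A large gap helps for the following reason. Steps with positive error move the parameters toward the global solution, whatever local maxima exist. Steps with negative error may move them away, but they occur only near the greedy action. Increasing $L$ shrinks that region until the helpful steps dominate.

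## V. Theoretical Analysis

### A. Assumptions

*Assumption 1 (Gap):* There are $V^\circ=\theta^{\circ\top}\phi$ and $\mu^\circ=W^\circ\phi$, with parameters in the two balls, such that $\Delta:=V^\circ-r-\gamma PV^\circ$ satisfies

$$m|a-\mu^\circ(s)|^2\le\Delta(s,a)\le M|a-\mu^\circ(s)|^2+\varepsilon \tag{4}$$

for all $(s,a)$. Here, $0<m\le M$ and $\varepsilon\ge0$. We put $\kappa=M/m$.

For every policy, telescoping gives

$$V^\circ-V^\pi=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta(s_t,a_t). \tag{5}$$

Hence, $V^\circ-H\varepsilon\le V^*\le V^\circ$. When $\varepsilon=0$, we have $V^\circ=V^*$, $\mu^\circ=\pi^*$, and $\Delta=G^*$. Between the two bounds in (4), the gap is arbitrary.

The slack $\varepsilon$ absorbs approximation error. Suppose that $G^*$ lies between $m_0|a-\pi^*|^2$ and $M_0|a-\pi^*|^2$. Suppose also that the features span the constants and approximate $V^*$ and $\pi^*$ uniformly within $\varepsilon_V$ and $\varepsilon_\mu$. Raising the approximation of $V^*$ by $H(2\varepsilon_V+m_0\varepsilon_\mu^2)$ then gives (4) with $m=m_0/2$, $M=2M_0$, and $\varepsilon=4\varepsilon_V+3M_0\varepsilon_\mu^2$.

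A closed convex action set reduces to $\mathbb R^d$. Execute the projection of $a$ and charge $m_0$ times the squared distance to the set. The quadratic bounds persist, with $m_0$ halved.

*Assumption 2 (States):* Each state $s_k$ is drawn from a distribution $\nu$, independently of the past, and one of the following holds.

- **(C1)** $\nu(P^\pi)^j\le C_0\nu$ for every stationary policy $\pi$ and every $j\ge1$.
- **(C2)** $\mathcal S$ is a compact metric space, $\phi$ is continuous, and $\nu$ has full support.

Condition (C1) is a standard concentrability condition. Condition (C2) places no restriction on the dynamics, so it covers deterministic systems.

*Assumption 3 (Actions):* Let $R^2\ge B_\mu^2+B_V/m$. The action $a_k$ is drawn from a density $\beta_k(\cdot|s_k)$, which may depend on the past and is supported in $\mathbb B(\mu_k(s_k),3R)$. There are $\sigma,b>0$ and $\Lambda\ge1$ such that, at every state,

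$$\begin{aligned}
\beta_k(\mathbb B(\mu_k,\rho))&\le\Lambda b\rho^\sigma&&\text{for all }\rho,\\
\beta_k(\mathbb B(\mu_k,\rho))&\ge b\rho^\sigma&&\text{for }\rho\le R,\\
\beta_k(\mathbb B(\mu^\circ,\rho))&\ge b\rho^\sigma&&\text{for }|\mu_k-\mu^\circ|/(6\sqrt\kappa)\le\rho\le R.
\end{aligned}$$

Two schemes satisfy this assumption without knowledge of $\mu^\circ$.

1) *Uniform exploration* on $\mathbb B(0,2R)$ has $\sigma=d$, $\Lambda=1$, and $b=(2R)^{-d}$.
2) *Multiscale exploration* adds to $\mu_k$ a noise $\xi$ with density proportional to $|\xi|^{\sigma-d}$ on $\mathbb B(0,3R)$, for any chosen $\sigma\in(0,d]$. It has $\Lambda=(d/\sigma)(7\sqrt\kappa)^{d-\sigma}$ and $b=(3R)^{-\sigma}/\Lambda$, because the third ball lies within distance $\min\{7\sqrt\kappa\rho,3R\}$ of $\mu_k$.

### B. Convergence Analysis

Let $q=2+\sigma/2$ and $\Gamma=\Lambda(1024\kappa H)^q$. Define the error and the potential by

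$$\mathcal E_k=\big\||V_k-V^\circ|+m|\mu_k-\mu^\circ|^2\big\|_{L^q(\nu)},\qquad
\Phi_k=\frac{|\theta_k-\theta^\circ|^2}{2\eta}+\frac{m\|W_k-W^\circ\|^2}{\eta'}.$$

**Theorem 1 (Global Convergence):** Let Assumptions 1–3 hold. There is a constant $C\ge1$, equal to $4HC_0$ under (C1) and depending only on $(\phi,\nu,\gamma,\kappa,\sigma,\Lambda)$ under (C2), with the following property. Run (3) from any initialization in the two balls, with

$$L\ge4M\Big(\frac{2\Gamma C}{\kappa}\Big)^{2/\sigma},\quad\alpha=1-\frac mL,\quad0<\eta\le\frac1{384\kappa},\quad0<\eta'\le\frac1{3456MR^2}. \tag{6}$$

1) With $c_1=bL^{-\sigma/2}/(128\kappa\Gamma C)$ and $c_2=(129\Gamma^2C^2)^{1/q}$,
$$\frac1n\sum_{k<n}\mathbb E\,\mathcal E_k\le\Big(\frac{\Phi_0}{c_1n}\Big)^{2/(\sigma+4)}+c_2\varepsilon. \tag{7}$$
2) If $\varepsilon=0$ and $\mathbb E_\nu[\phi\phi^\top]$ is nonsingular, then almost surely $V_n\to V^*$ and $\mu_n\to\pi^*$ uniformly on $\mathcal S$. Moreover,
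$$\mathbb E\|V^*-V^{\mu_n}\|_\infty=O\big(n^{-2/(\sigma+2)}\big).$$

The proof is in Appendixes A and B. The theorem applies to both MDPs of Lemma 1 with the same action distribution, by taking $B_V=B_\mu=1$ and $R=3/2$.

*Remark 1:* Under (C1), (4) and (5) give
$$\mathbb E_\nu[V^*-V^{\mu_k}]\le H\big(\kappa C_0^{1/q}\mathcal E_k+\varepsilon\big).$$
With uniform exploration and equality in (6), the coefficients in (7) are polynomial in $\kappa,H,C_0,M,R$, uniformly in $d$. They do not depend on the number of states or features.

*Remark 2:* With multiscale exploration, the exponents do not depend on $d$. The price is that the constants and the required $L$ are exponential in $d$.

*Remark 3:* Under (C2), the proof uses only pointwise bounds on the observed transition. Hence, (7) also holds when (3) uses a sampled reward and next state, provided that $V^\circ(s)-r-\gamma V^\circ(s')$ satisfies (4) almost surely. Bounded noise is then charged to $\varepsilon$. We do not claim exact convergence from single noisy transitions, a setting for which [25] gives related lower bounds.

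### C. Necessary Gap and Optimal Rate

For $\varepsilon=0$, Property 1 shows that an amplification of $\kappa$ suffices to represent the solution. Under (C1) with uniform exploration, Theorem 1 asks for

$$\frac1{1-\alpha}=\frac Lm\ \gtrsim\ \kappa^{2+2/d}H^{1+6/d}C_0^{2/d}.$$

The larger power of $\kappa$ is needed by the method (see Appendix C).

**Theorem 2 (Necessary Gap):** For each $d$, there are $c_d,\kappa_d>0$ with the following property. Let $\kappa\ge\kappa_d$, $\kappa\le L\le c_d\kappa^{2+2/d}$, and $\alpha=1-1/L$. Then some one-state problem with $\gamma=\varepsilon=0$, $(m,M,B_V,B_\mu,R)=(1,\kappa,10,2,4)$, and uniform exploration satisfies Assumptions 1–3, and yet the mean ordinary differential equation of (3) has an asymptotically stable equilibrium with loss at least $5$.

The exponent in (7) is also optimal (see Appendix D).

**Theorem 3 (Optimal Rate):** Fix $\gamma$ and consider the problems satisfying Assumption 1 and (C1) with $\varepsilon=0$ and $(m,M,B_V,B_\mu,C_0,R)=(1,2,1,1,1,2)$. Every estimator $\hat V$ based on $n$ samples with uniform exploration has, on some such problem,

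$$\mathbb E\|\hat V-V^*\|_{L^1(\nu)}\ge\tfrac18n^{-2/(d+4)}.$$

With arbitrary adaptive action selection, the bound is $\frac18n^{-1/2}$.

Thus, among guarantees that are uniform in $p$, (7) has the best exponent for uniform exploration. As $\sigma\to0$, it approaches the best exponent for any exploration. Theorem 3 concerns the error $\mathcal E_k$, and we do not claim that the rate of the policy loss alone is optimal.

## VI. Conclusion

Adaptive gap increasing changes which problems a critic can solve. With the residual gate and a large enough gap, a critic that is quadratic in the action learns the optimal policy even when the true Q-function is multimodal. Gates computed from Q-estimates alone fail already on concave problems.

The results are theoretical, and the numerical constants are far from tuned. They assume linear value and policy heads, independently sampled states, and, for exact convergence, a unique optimal action. Neural heads and data from a single trajectory remain open.

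## Appendix A: A Coverage Inequality

For a bounded $f\ge0$, define
$$Nf(s)=\operatorname*{ess\,sup}_aPf(s,a)\ \text{ under (C1)},\qquad Nf\equiv\max f\ \text{ under (C2)}.$$
The essential supremum is with respect to Lebesgue measure. In both cases, $Pf(s,a)\le Nf(s)$ for almost every $a$.

With $\bar\gamma=(1+\gamma)/2=1-1/(2H)$, put

$$\Omega(f)=\{s:\gamma Nf(s)\le\bar\gamma f(s)\},\quad J(f)=\mathbb E_\nu\max\{f,Nf\}^q,\quad K(f)=\mathbb E_\nu\big[f^q\mathbf 1_{\Omega(f)}\big].$$

At states in $\Omega(f)$, the error $f$ cannot be explained by errors at the successors.

*Lemma 2:* For every $\lambda>0$, there is $C_\lambda\ge1$ such that every $e$ in the span of the features satisfies

$$J(e_\pm)\le C_\lambda K(e_\pm)+\lambda J(e_\mp).$$

Under (C1), one may take $C_\lambda=4HC_0$.

*Proof:* By symmetry, it suffices to treat $f=e_+$ with $e\ne0$.

Suppose that (C1) holds, and fix a small $\iota>0$. Let $\pi(\cdot|s)$ be the standard Gaussian conditioned on $\{a:Pf(s,a)\ge(1-\iota)Nf(s)\}$, a set of positive measure. Jensen's inequality gives $(Nf)^q\le(1-\iota)^{-q}P^\pi f^q$. Outside $\Omega(f)$, we have $f\le(\gamma/\bar\gamma)Nf$. Therefore,

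$$f^q\le f^q\mathbf 1_{\Omega(f)}+\varrho P^\pi f^q,\qquad\varrho=(\gamma/\bar\gamma)(1-\iota)^{-q}<1.$$

Iterating and applying (C1) bounds both $\mathbb E_\nu f^q$ and $\mathbb E_\nu P^\pi f^q$ by $C_0K(f)/(1-\varrho)$. As $\iota\to0$, $1/(1-\varrho)$ tends to $(1+\gamma)H\le2H$. Hence, $J(f)\le4HC_0K(f)$.

Suppose that (C2) holds. The sup-norm unit ball of the span is equicontinuous, and metric balls of any fixed radius have $\nu$-measure bounded below. So, for each $\tau>0$, there is $\chi(\tau)>0$, independent of $e$, with

$$\nu\{e\ge\max e-\tau\|e\|_\infty\}\ge\chi(\tau).$$

Fix $\tau\le1$ such that $(2\tau)^q\le\lambda\chi(1/2)$, and let $f_{\max}=\max f$.

If $f_{\max}\ge\tau\|e\|_\infty$, then $\{f\ge\bar\gamma f_{\max}\}$ has measure at least $\chi(\tau/(2H))$. This set lies in $\Omega(f)$ because $\gamma\le\bar\gamma^2$. Hence,
$$J(f)=f_{\max}^q\le2^qK(f)/\chi(\tau/(2H)).$$

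Otherwise, $\max e_-=\|e\|_\infty$ and $J(e_-)\ge2^{-q}\chi(1/2)\|e\|_\infty^q$. It follows that $J(f)\le\tau^q\|e\|_\infty^q\le\lambda J(e_-)$. ∎

## Appendix B: Proof of Theorem 1

Set $\lambda=1/(32\Gamma C_{1/2})$ and $C=\max\{C_\lambda,C_{1/2}\}$. Put $\omega_+=bM^{-\sigma/2}$ and $\omega_-=bL^{-\sigma/2}$. Since $2\Gamma C/\kappa\ge1024^{\sigma/2}$, condition (6) implies

$$L\ge4096M,\qquad\omega_-\Gamma C/\kappa\le\omega_+/2. \tag{8}$$

Condition on the past and drop the index $k$. Write

$$e=V-V^\circ,\quad F=e-\gamma Pe,\quad z=\mu-\mu^\circ,\quad Z=m|z|^2,\quad u=a-\mu,\quad x=u+z.$$

Then $\delta=L|u|^2-\Delta-F$. Because $(1-\alpha)L=m$, (2) becomes

$$w^+=(m|u|^2-\Delta-F)_+,\qquad w^-=(\Delta+F-L|u|^2)_+. \tag{9}$$

From $|u|^2\ge|z|^2/2-|x|^2$ and (4), we obtain

$$w^+\ge Z/2-2M|x|^2-\varepsilon-F. \tag{10}$$

Define
$$I^\pm(s)=\int(w^\pm)^2\,d\beta(a|s),\qquad X_\pm=\mathbb E_\nu I^\pm/\omega_\pm,\qquad Y=X_++X_-+\varepsilon^q.$$
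The projections ensure that $Z+|e|\le4mB_\mu^2+2B_V\le4mR^2$.

**Step 1: Positive errors decrease the potential.** Projections are nonexpansive, and $|u|\le3R$. Expanding the squares in $\Phi$ gives

$$\Phi_{k+1}-\Phi_k\le w^+(F+2mz^\top u)-w^-(e+2mz^\top u)+(2\eta+9mR^2\eta')w^2.$$

By (6), the last coefficient is at most $1/(128\kappa)$. When $w^+>0$, (9) and the identity $2z^\top u=|x|^2-|z|^2-|u|^2$ yield

$$F+2mz^\top u=-w^+-(\Delta-m|x|^2)-Z\le-w^+.$$

To account for negative errors, define

$$D(s)=\int w^-\Big(\frac{w^-}{32\kappa}-e-2mz^\top u\Big)\,d\beta(a|s).$$

Taking conditional expectations, we obtain

$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-\omega_+X_+-\frac{\omega_-X_-}{32\kappa}+\mathbb E_\nu D+\frac{\omega_+X_++\omega_-X_-}{128\kappa}. \tag{11}$$

**Step 2: Negative errors are confined to a small ball.** Fix a state and put

$$\bar e=\max\{e_-,Ne_-\},\qquad h=Z+e_++\bar e+\varepsilon.$$

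For almost every action, $F\le e_++\bar e$. Also, $\Delta\le2\kappa Z+2M|u|^2+\varepsilon$. By (8) and (9),
$$w^-\le(2\kappa h-L|u|^2/2)_+.$$
Whenever $w^->0$, it follows that

$$w^-\le2\kappa h,\qquad|u|^2\le\frac{4\kappa h}L,\qquad2m|z||u|\le4h\sqrt{M/L}\le\frac h{16}. \tag{12}$$

The bracket in $D$ is then at most $h/8-e\le2h$. The upper bound in Assumption 3 gives

$$D\le4\kappa h^2\cdot\Lambda b(4\kappa h/L)^{\sigma/2}=\Lambda(4\kappa)^{q-1}\omega_-h^q.$$

We distinguish three cases.

- If $e\ge h/8$, the bracket is nonpositive, so $D\le0$. Moreover, $h\le8e_+$.
- If $\bar e+\varepsilon\ge h/8$, then $h^q\le16^q(\bar e^q+\varepsilon^q)$.
- Otherwise, $3h/4<Z\le h$, and (10) gives $w^+\ge h/8-2M|x|^2$. Thus, $w^+\ge h/16$ on the ball $|x|^2\le h/(32M)$. Its squared radius lies between $|z|^2/(32\kappa)$ and $R^2$, so Assumption 3 gives $I^+\ge\omega_+(h/32)^q$.

Let $U=32^qI^+/\omega_++16^q(\bar e^q+\varepsilon^q)$. The three cases show that, at every state,

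$$D\le\Lambda(4\kappa)^{q-1}\omega_-U,\qquad h^q\le8^qe_+^q+U. \tag{13}$$

**Step 3: Value errors produce observable errors.** Let $s\in\Omega(e_-)$ with $e_-(s)>4H\varepsilon$. Then $F\le-e_-+\gamma Ne_-\le-e_-/(2H)$. With $t=Z+e_-/H$, inequality (10) gives $w^+\ge t/4-2M|x|^2$. Hence, $w^+\ge t/8$ on the ball $|x|^2\le t/(16M)$, whose radius is again admissible in Assumption 3. This yields
$$I^+\ge\omega_+\big(e_-/(16H)\big)^q.$$

Next, let $s\in\Omega(e_+)$ with $e_+(s)>0$. Then $F\ge e_+/(2H)$. Since $\Delta\ge0$, (9) gives $w^-\ge e_+/(4H)$ on the ball $|u|^2\le e_+/(4HL)$, whose radius is at most $R$. Hence,
$$I^-\ge\omega_-\big(e_+/(4H)\big)^q.$$

Integrating over states gives

$$K(e_-)\le(16H)^q(X_++\varepsilon^q),\qquad K(e_+)\le(16H)^qX_-.$$

Apply Lemma 2 with parameter $1/2$ and add its two inequalities. Then apply it to $e_-$ with parameter $\lambda$. The results are

$$J(e_+)+J(e_-)\le2C_{1/2}(16H)^qY, \tag{14}$$

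$$J(e_-)\le(16H)^q\big[C(X_++\varepsilon^q)+2\lambda C_{1/2}Y\big]. \tag{15}$$

**Step 4: The drift inequality.** Since $\mathbb E_\nu\bar e^q=J(e_-)$, (15) and the choice of $\lambda$ imply

$$\mathbb E_\nu U\le(256H)^q\Big[2C(X_++\varepsilon^q)+\frac Y{16\Gamma}\Big].$$

Note that $\Lambda(4\kappa)^{q-1}(256H)^q=\Gamma/(4\kappa)$. By (13) and then (8),

$$\begin{aligned}
\mathbb E_\nu D&\le\frac{\omega_-\Gamma C}{2\kappa}(X_++\varepsilon^q)+\frac{\omega_-Y}{64\kappa}\\
&\le\frac{\omega_+X_+}2+\frac{\omega_-X_-}{64\kappa}+\frac{\omega_-\Gamma C}\kappa\varepsilon^q.
\end{aligned}$$

Substituting into (11) and using $\omega_+\ge\omega_-$ gives

$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-\frac{\omega_-}{128\kappa}\big(Y-129\Gamma C\varepsilon^q\big).$$

On the other hand, $|e|+Z\le h$. So (13) and (14) give

$$\mathcal E_k^q\le16^q\big(J(e_+)+J(e_-)\big)+32^qY\le3C(256H)^qY\le\Gamma CY.$$

Together, the last two displays prove

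$$\mathbb E_k\Phi_{k+1}\le\Phi_k-c_1\big(\mathcal E_k^q-(c_2\varepsilon)^q\big). \tag{16}$$

**Step 5: Conclusions.** Summing (16) gives
$$\frac1n\sum_{k<n}\mathbb E\,\mathcal E_k^q\le\frac{\Phi_0}{c_1n}+(c_2\varepsilon)^q.$$
Jensen's inequality and subadditivity of the $q$th root prove (7).

Now let $\varepsilon=0$ and $\mathbb E_\nu[\phi\phi^\top]\succeq\lambda_0I$ with $\lambda_0>0$. Since $|e|\le2B_V$,

$$\mathcal E_k\ge\mathbb E_\nu(|e|+Z)\ge\frac{\lambda_0}{2B_V}|\theta_k-\theta^\circ|^2+m\lambda_0\|W_k-W^\circ\|^2\ge c_3\Phi_k,$$

where $c_3=\lambda_0\min\{\eta/B_V,\eta'\}$. By (16) and Jensen's inequality, $\varphi_k=\mathbb E\Phi_k$ satisfies $\varphi_{k+1}\le\varphi_k-c_1c_3^q\varphi_k^q$. While the sequence is positive, convexity of $t\mapsto t^{1-q}$ gives
$$\varphi_{k+1}^{1-q}\ge\varphi_k^{1-q}+(q-1)c_1c_3^q.$$
Hence, $\mathbb E\Phi_n\le((q-1)c_1c_3^qn)^{-2/(\sigma+2)}$.

By (16), $\Phi_n$ is a nonnegative supermartingale. It converges almost surely, and Fatou's lemma shows that its limit is zero. As $|\phi|\le1$, both $V_n$ and $\mu_n$ converge uniformly. Finally, (4) and (5) give

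$$\|V^*-V^{\mu_n}\|_\infty\le HM\|W_n-W^\circ\|^2\le H\kappa\eta'\Phi_n.$$ ∎

## Appendix C: Proof of Theorem 2

Take $\phi=1$, $V^\circ=0$, $\mu^\circ=0$, and $r=-\Delta$. Fix a unit vector $z$ and write $u=a-z$. We construct $\Delta$ so that $(V,\mu)=(-5,z)$ is an equilibrium. At this point, (9) reads

$$w^+=(|u|^2+5-\Delta)_+,\qquad w^-=(\Delta-5-L|u|^2)_+.$$

All integrals below are Lebesgue integrals over the exploration ball $\mathbb B(0,8)$.

**Construction.** Start from
$$\Delta_0=\max\big\{|a|^2,\ \min\{\kappa|a|^2,\ |u|^2+5\}\big\},$$
which satisfies (4). Since $\Delta_0-5\le2|u|^2$, it gives $w^-=0$. It also gives

$$w^+=\Big(6+\frac1{\kappa-1}-(\kappa-1)\Big|a+\frac z{\kappa-1}\Big|^2\Big)_+.$$

This function has integral $I=O_d(\kappa^{-d/2})$, and $\int w^+u=-cIz$ with $c=\kappa/(\kappa-1)$.

Let $B_1=\mathbb B(2z,1/4)$ and $B_2=\mathbb B(z,\sqrt{\kappa/(16L)})$. For large $\kappa$, these balls and the support of $w^+$ are disjoint. Let $\Delta=\Delta_0$ outside the two balls, and set

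$$\Delta=|u|^2+5-h_1\ \text{ on }B_1,\qquad\Delta=L|u|^2+5+h_2\ \text{ on }B_2,$$

where $h_1=cI/\operatorname{vol}(B_1)$ and $h_2=(1+c)I/\operatorname{vol}(B_2)$.

For large $\kappa$, we have $h_1\le1$. Also, $h_2=O_d((L/\kappa^2)^{d/2})\le\kappa/4$ if $c_d$ is small enough. On $B_1$, we have $|u|^2+5-|a|^2\ge1$ and $\Delta\le7\le\kappa|a|^2$. On $B_2$, for $\kappa\ge20$,

$$|a|^2\le5\le\Delta\le\frac\kappa{16}+5+\frac\kappa4\le\frac{9\kappa}{16}\le\kappa|a|^2.$$

Thus, (4) still holds.

The error $w_0$ at $(-5,z)$ now equals $h_1$ on $B_1$ and $-h_2$ on $B_2$, and it is unchanged elsewhere. Therefore,
$$\int w_0=I+cI-(1+c)I=0,\qquad\int w_0u=-cIz+cIz=0.$$
The point is an equilibrium in the interior of the parameter set, and its loss is $\Delta(z)\ge5$.

**Stability.** Move the parameters to $(-5+v,z+\zeta)$, and let $\tau=|v|+|\zeta|$ be small. Along the mean dynamics, the derivative of $v^2/(2\eta)+|\zeta|^2/\eta'$ is a fixed positive multiple of

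$$\int w\,\big(v+2\zeta^\top(u-\zeta)\big)=\int(w-w_0)(v+2\zeta^\top u)+O(\tau^3).$$

Here we used that $w_0$ is orthogonal to affine functions and that $w-w_0=O(\tau)$.

The argument of the positive part in $w^+$ changes by $-(v+2\zeta^\top u)+|\zeta|^2$. By monotonicity, $w^+$ contributes at most $O(\tau^3)$.

Outside $B_2$, the original argument of $w^-$ is at most $-(L-2)|u|^2$, which is bounded away from zero. So $w^-$ remains zero there. On $B_2$, it changes by $v+2L\zeta^\top u-L|\zeta|^2$. By symmetry of $B_2$, its contribution is

$$-\operatorname{vol}(B_2)\,v^2-4L\int_{B_2}(\zeta^\top u)^2+O(\tau^3).$$

The quadratic form is negative definite, which proves asymptotic stability. ∎

## Appendix D: Proof of Theorem 3

Take $p$ absorbing states, one-hot features, and uniform $\nu$, so that $C_0=1$. Let $t=1/(H\sqrt p)$, draw independent fair bits $\xi_s$, and set

$$r(s,a)=\max\{-|a|^2,\ \xi_st-2|a|^2\}.$$

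Then $\pi^*=0$ and $V^*(s)=\xi_s/\sqrt p$, so $|\theta^\circ|\le1$. The gap $G^*=\min\{\xi_st+|a|^2,\,2|a|^2\}$ lies between $|a|^2$ and $2|a|^2$. Thus, Assumption 1 holds.

An observation depends on $\xi_s$ only if its state is $s$ and $|a|^2<t$. Under uniform exploration, this has probability at most $t^{d/2}/p\le p^{-1-d/4}$. Choose
$$p=\lceil(2n)^{4/(d+4)}\rceil\le4n^{4/(d+4)}.$$
With probability at least $1/2$, none of the $n$ samples has this form, and $\xi_s$ remains a fair bit given the data. On that event, the conditional expected error at $s$ is at least $1/(2\sqrt p)$. Averaging over states and bits gives

$$\mathbb E\|\hat V-V^*\|_{L^1(\nu)}\ge\frac1{4\sqrt p}\ge\frac18n^{-2/(d+4)}.$$

Some choice of the bits attains this average.

For adaptive actions, take $p=2n$. Each state is unvisited with probability at least $1/2$, and the same argument gives $1/(4\sqrt{2n})\ge\frac18n^{-1/2}$. ∎
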